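# On the range of universality of benign overfitting: a sharp threshold for thin-shell designs with $q$ moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lecué and Shang characterized benign overfitting of the minimum $\ell_2$-norm interpolant for Gaussian designs. They also showed that the Gaussian rate remains an upper bound when the marginals of the design have $\log N$ moments and its projection on the overfitting subspace lies in a thin shell. We keep the thin shell and their condition $k^*_b\lesssim N$, and we determine what survives under an $L_q$–$L_2$ equivalence for one fixed $q>2$.

The answer depends on a new parameter $d_q$, built from the Lorentz $\ell_{2,q}$-norm of the tail of the spectrum. The two usual effective ranks do not determine it. If $N=o(d_q)$, the Gaussian rate is both an upper and a lower bound, with probability tending to one, for every such design and every signal. Conversely, for every covariance matrix we construct such a design on which all interpolants of noisy labels have arbitrarily large risk, with probability of order at least $\min(1,N^2/d_q^2)$. Hence four moments make the Gaussian characterization universal, and no smaller number does. For $q<4$, a second example overfits benignly although the Gaussian necessary conditions fail.

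The underlying geometric result gives, up to constants, the worst-case failure probability of the Dvoretzky–Milman theorem for ellipsoids over this class of random vectors.

## 1 Introduction

For Gaussian data, the conditions under which the minimum $\ell_2$-norm interpolant fits noisy labels and still predicts well are known [4, 16, 14]. They involve only the covariance matrix and the signal. Lecué and Shang [14] proved that these conditions remain sufficient for a large class of heavy-tailed designs, with no additional complexity parameter. This paper finds the point at which that universality stops, for every covariance matrix.

### 1.1 The linear regression model with a heavy-tailed design

We observe $y=\mathbb X\beta^*+\xi\in\mathbb R^N$. The rows $X_1,\dots,X_N$ of $\mathbb X$ are independent copies of a centered vector $X\in\mathbb R^p$, $p<\infty$, with invertible covariance $\Sigma$. The noise is independent of $\mathbb X$ and has independent centered coordinates of variance $\sigma_\xi^2$. For fixed $q>2$ and $L\ge1$, our moment assumption is
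$$\|\langle X,v\rangle\|_{L_q}\le L\|\langle X,v\rangle\|_{L_2}\qquad\text{for all }v\in\mathbb R^p.\tag{M}$$
The coordinates of $X$ may be dependent. Gaussian vectors satisfy (M) with $L=g_q$, the $L_q$-norm of a standard Gaussian variable.

### 1.2 The minimum $\ell_2$-norm interpolant estimator

An estimator $\tilde\beta$ is an *interpolant* if $\mathbb X\tilde\beta=y$. We put $\hat\beta=\mathbb X^+y$, where $\mathbb X^+$ is the pseudo-inverse. When $\mathbb X$ has rank $N$, this is the interpolant of least Euclidean norm. The risk of an estimator is
$$\mathcal E(\tilde\beta)=\mathbb E\big[\|\Sigma^{1/2}(\tilde\beta-\beta^*)\|_2^2\,\big|\,\mathbb X\big].$$
Along a sequence of models indexed by $N$, overfitting is *benign* if $\mathcal E(\hat\beta)\to0$ in probability. For Gaussian noise, the Markov and Paley–Zygmund inequalities show that this is equivalent to $\|\Sigma^{1/2}(\hat\beta-\beta^*)\|_2\to0$ in probability.

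### 1.3 Organization of the paper

The statistical results are stated at the end of this introduction. Section 2 contains the geometric theorem behind them. Section 3 explains the two constructions, and Section 4 concludes. The proofs are in the appendix.

### 1.4 Notation

We follow [14]. The eigenvalues of $\Sigma$ are $\sigma_1\ge\dots\ge\sigma_p$. The span of the first $k$ eigenvectors is $V_{1:k}$, and its orthogonal complement is $V_{k+1:p}$. The corresponding projections are $P_{1:k}$ and $P_{k+1:p}$, and we put $\Sigma_{1:k}=\Sigma P_{1:k}$ and $\Sigma_{k+1:p}=\Sigma P_{k+1:p}$. Inverses of these matrices are taken on their ranges.

The two effective ranks of a nonzero positive semi-definite matrix $\Gamma$ are
$$r(\Gamma)=\frac{\operatorname{Tr}\Gamma}{\|\Gamma\|_{op}}\ \le\ R(\Gamma)=\frac{(\operatorname{Tr}\Gamma)^2}{\operatorname{Tr}(\Gamma^2)}.$$
Let $k^*_b=\min\{k\ge0:r(\Sigma_{k+1:p})\ge bN\}$. With $k=k_b^*$, the Gaussian rate of [14] is
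$$r^*=\max\Big\{\sigma_\xi\sqrt{\tfrac kN},\ \sigma_\xi\sqrt{\tfrac N{R(\Sigma_{k+1:p})}},\ \|\Sigma_{k+1:p}^{1/2}\beta^*\|_2,\ \tfrac{\operatorname{Tr}\Sigma_{k+1:p}}N\|\Sigma_{1:k}^{-1/2}\beta^*\|_2\Big\}.$$
The probability that the sample leaves the thin shell is
$$\pi_{sh}=\mathbb P\Big(\max_{i\le N}\Big|\frac{\|P_{k+1:p}X_i\|_2^2}{\operatorname{Tr}\Sigma_{k+1:p}}-1\Big|>\frac14\Big).$$
Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim,\asymp$ depend only on $q$, $L$ and, where they occur, $b$ and $\delta$.

### 1.5 Earlier results on universality

For Gaussian design and noise with $k^*_b\lesssim N$, Theorems 7 and 10 of [14] give a high-probability upper bound on the error and a matching lower bound $(r^*)^2$ on its expected square. Theorem 11 of [14] extends the upper bound to designs with the following properties:

- $P_{k+1:p}X$ is symmetric and lies in a thin shell with high probability;
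- $\|\Sigma_{1:k}^{-1/2}X\|_2\lesssim\sqrt k$ with high probability;
- the moments of the marginals are controlled up to order $\log N$.

Its main tool is a heavy-tailed Dvoretzky–Milman theorem [14, Theorem 13], proved with the method of Bartl and Mendelson [3].

Tsigler and Bartlett [16], using the work of Guédon, Litvak, Pajor and Tomczak-Jaegermann [10], control the relevant Gram matrix under $q>4$ moments. Gavrilopoulos, Lecué and Shang [8] give sufficient conditions under weaker moment assumptions, for kernel ridge regression. These are the closest results to ours. In the isotropic case, Vershynin [17, Theorem 5.62] bounds the Gram matrix through an incoherence parameter, with a logarithmic loss. Tikhomirov [15] bounds its largest eigenvalue without that loss for every $q>2$; see [1] for a dimension-free version of his method.

Universality has also been studied for classification [12] and for other norms [2, 6]. Barzilai and Shamir [6] show that it can fail for the $\ell_1$-norm. For the $\ell_2$-norm, we know of no earlier necessary and sufficient condition for universality under (M).

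### 1.6 Questions

- How many moments does the universality theorem of [14] need?
- With fewer moments, for which covariance matrices does it still hold? Can they be recognized from their effective ranks?
- Are the Gaussian *necessary* conditions universal as well?

### 1.7 Our contribution

One parameter governs all three questions.

**Definition 1.** Let $\Gamma\neq0$ be positive semi-definite with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. Its *collision dimension* is
$$d_q(\Gamma)=\Big(\frac{\operatorname{Tr}\Gamma}{\|\Gamma\|_{2,q}}\Big)^{q/2},\qquad\text{where}\quad\|\Gamma\|_{2,q}=\Big(\sum_jj^{q/2-1}\gamma_j^q\Big)^{1/q}.$$

Since $j\gamma_j^2\le\operatorname{Tr}(\Gamma^2)$, we have $\gamma_1\le\|\Gamma\|_{2,q}\le\sqrt{\operatorname{Tr}(\Gamma^2)}$. Therefore
$$R(\Gamma)^{q/4}\le d_q(\Gamma)\le r(\Gamma)^{q/2}.\tag{1}$$
For a flat spectrum, $d_q(I_p)\asymp p^{q/4}$. In statistical statements, $d_q$ stands for $d_q(\Sigma_{k+1:p})$.

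For thin-shell designs satisfying (M), with $k_b^*\lesssim N$, we prove the following.

- For every $\Sigma$, some design makes all interpolants of noisy labels fail once $N\gtrsim d_q$ (Theorem 1).
- When $N=o(d_q)$, the Gaussian rate is exact for every design and every signal (Theorem 2).
- The critical number of moments is four, and universality holds at $q=4$ itself (Corollary 1).
- In a spiked model, the Gaussian necessary conditions stop being necessary at the same threshold (Theorem 3).

### 1.8 Our main lower bound

**Theorem 1.** *Let $q>2$ and $L>g_q$. There is $C_0=C_0(q,L)$ with the following property. For every $\Sigma$, all integers $0\le k<p$ and $2\le N\le p$, and all $\delta,K>0$, there is a bounded symmetric design $X$ with a density and covariance $\Sigma$ such that:*

1. *$X$ satisfies (M), and almost surely*
$$\Big|\frac{\|P_{k+1:p}X\|_2^2}{\operatorname{Tr}\Sigma_{k+1:p}}-1\Big|\le\delta,\qquad\|\Sigma_{1:k}^{-1/2}X\|_2\le2\sqrt k;$$
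2. *with probability at least $\big(\frac N{N+C_0d_q}\big)^2$, every interpolant $\tilde\beta$ has $\mathcal E(\tilde\beta)\ge K\sigma_\xi^2$, whatever $\beta^*$ is.*

This design meets every assumption of [14, Theorem 11] except for the number of controlled moments. Its moment constant can be arbitrarily close to the Gaussian one, and its shell arbitrarily thin. The conclusion also covers interpolants that know the distribution of the data.

### 1.9 The exact range of universality

The next result shows that the threshold in Theorem 1 is the right one.

**Theorem 2.** *Let $q>2$ and $L\ge1$. There are $b_0,\kappa,C_1>0$, depending only on $q$ and $L$, such that the following holds. Let $b\ge b_0$, assume $k=k^*_b\le\kappa N$, and let $X$ satisfy (M). Then for every $\beta^*$, with probability at least*
$$1-\pi_{sh}-C_1\Big(\frac N{d_q}\Big)^2-C_1N^{1-\min(q,4)/2},$$
*the matrix $\mathbb X$ has rank $N$ and $c\,(r^*)^2\le\mathcal E(\hat\beta)\le C\,(r^*)^2$.*

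Given a sequence $(\Sigma,\beta^*)$ indexed by $N$, call a sequence of designs *admissible* if it has these covariances, satisfies (M) with fixed $q$ and $L$, and has $\pi_{sh}\to0$.

**Corollary 1.** *Fix $q>2$, $L>g_q$, $b\ge b_0$ and $\sigma_\xi>0$. Consider a sequence $(\Sigma,\beta^*)$ with $k_b^*\le\kappa N$.*

1. *Overfitting is benign for all admissible sequences of designs if and only if*
$$r^*\to0\qquad\text{and}\qquad N=o(d_q).$$
2. *If $q\ge4$ or $N=o(d_q)$, then for each admissible sequence, overfitting is benign if and only if $r^*\to0$.*

For example, take $\Sigma=\operatorname{diag}(1,p^{-1}I_p)$ and $\beta^*=e_1$ in dimension $p+1$, with $p\gg N$. Then $(r^*)^2\asymp 1/N+N/p$ for fixed $\sigma_\xi>0$, so overfitting is benign for the Gaussian design. For $2<q<4$, it is benign for all admissible designs exactly when $p\gg N^{4/q}$.

Past the threshold, a design can also do better than the Gaussian one.

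**Theorem 3.** *Let $2<q<4$, $L=2$ and $\sigma_\xi=1$. In dimension $p+1$, let $\Sigma=\operatorname{diag}(1,\frac NpI_p)$ and $\beta^*=e_1$, where $N=o(p)$. For each fixed $b\ge b_0$ and large $N$, one has $k_b^*=1$ and $r^*=1$. Overfitting is not benign for the Gaussian design. Moreover:*

1. *if $N^{4/q}=o(p)$, it is benign for no admissible sequence of designs;*
2. *if $p=o(N^{4/q})$, it is benign for some admissible sequence of symmetric designs.*

## 2 The Dvoretzky–Milman theorem for ellipsoids under $q$ moments

In this section $X$ has covariance $\Gamma\succ0$. We write $T=\operatorname{Tr}\Gamma$ and $A=(\langle X_i,X_j\rangle)_{i,j\le N}$.

### 2.1 The worst-case failure probability

**Theorem 4.** *Let $q>2$, $L\ge1$ and $0<\delta\le1/4$.*

1. *There is $\kappa_{DM}=\kappa_{DM}(q,L,\delta)>0$ such that, if $X$ satisfies (M) and $N\le\kappa_{DM}\,r(\Gamma)$, then*
$$\mathbb P\Big(\|A/T-I_N\|_{op}>2\delta\ \text{ and }\ \max_i\big|\|X_i\|_2^2/T-1\big|\le\delta\Big)\le C\Big(\frac N{d_q(\Gamma)}\Big)^2.$$
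2. *If $L>g_q$, then for every $\Gamma$ there is a symmetric $X$ with covariance $\Gamma$, satisfying (M) and $\big|\|X\|_2^2/T-1\big|\le\delta$ almost surely, such that for all $N\ge2$,*
$$\mathbb P\big(\lambda_{\min}(A)\le\delta T\big)\ge\Big(\frac N{N+C_0d_q(\Gamma)}\Big)^2.$$

Consider the vectors that satisfy (M) with a fixed $L>g_q$ and lie in the shell almost surely. For $2\le N\le\kappa_{DM}r(\Gamma)$, their worst failure probability is of order $\min(1,N^2/d_q(\Gamma)^2)$.

The restriction $N\lesssim r(\Gamma)$ cannot be removed. Indeed, if $\Gamma^{-1/2}X$ consists of independent signs in the eigenbasis, then $\|A\|_{op}\ge N\|\Gamma\|_{op}$. So the largest $N$ for which every vector of the class gives $\|A/T-I_N\|_{op}\le2\delta$ with probability at least $1/2$ is of order
$$\min\{r(\Gamma),\,d_q(\Gamma)\}.$$
By (1), this equals the Gaussian Dvoretzky dimension $r(\Gamma)$ when $q\ge4$.

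### 2.2 Two ingredients

The first ingredient bounds the probability that two independent vectors are far from orthogonal. This is where the Lorentz norm appears.

**Proposition 1.** *Let $Y,Y'$ be independent copies of a vector with $\|Y\|_2\le1$ and $\|\langle Y,v\rangle\|_{L_q}\le L\|\Gamma^{1/2}v\|_2/\sqrt T$ for all $v$. Then, for all $t>0$,*
$$\mathbb P\big(|\langle Y,Y'\rangle|>2t\big)\le C(q)\,(L/t)^{2q}\,d_q(\Gamma)^{-2}.$$

The second says that such a pair is the only obstruction.

**Proposition 2.** *Let $q>2$ and $0<\theta\le1$. Let $Y_1,\dots,Y_n$ be independent, with $\|Y_i\|_2\le1$ and $\|\langle Y_i,v\rangle\|_{L_q}\le\theta\|v\|_2/\sqrt n$ for all $v$. Let $H$ be their Gram matrix with the diagonal set to zero. There is $C_2=C_2(q)\ge1$ such that, with probability at least $1-C_2n^{-q}$, for all $S\subset[n]$,*
$$\|H_{S\times S}\|_{op}\le C_2\Big(\theta+\max_{i,j\in S}|H_{ij}|\Big).$$

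The proof of Proposition 2 adapts Tikhomirov's method [15]. The graph of large inner products, the sparsification step and the recursion over scales all appear there. He splits the sample into color classes of the graph, which bounds the largest eigenvalue up to a constant factor. We use its connected components instead, and this also controls the smallest eigenvalue.

**Remark 1** (The effective ranks do not determine $d_q$). Let $2<q<4$ and $m=\lfloor p^a\rfloor$ with $q/2-1<a<1$. Let $\Gamma$ have eigenvalues $\max(j,m)^{-1/2}$, $j\le p$. Let $\Gamma'$, also $p\times p$, have $\lfloor m\log p\rfloor$ eigenvalues equal to $m^{-1/2}$ and all others equal to $p^{-1/2}$. Both matrices have trace $\asymp\sqrt p$ and effective ranks $r\asymp\sqrt{pm}\gg p^{q/4}$ and $R\asymp p/\log p$. However,
$$d_q(\Gamma')\asymp\frac{p^{q/4}}{(\log p)^{q/4}}\ \ll\ \frac{p^{q/4}}{(\log p)^{1/2}}\asymp d_q(\Gamma).$$
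Take $\beta^*=0$ and $d_q(\Gamma')\ll N\ll d_q(\Gamma)$. The two models then have $k_b^*=0$ and Gaussian rates of the same order, tending to zero. Benign overfitting is universal for $\Sigma=\Gamma$ and is not universal for $\Sigma=\Gamma'$.

## 3 The approach: repeated points in the overfitting subspace

Assumption (M) allows a distribution to have rather few atoms. Since $\ell_2^m$ embeds into $\ell_q^M$ with $M\asymp m^{q/2}$ [7], about $m^{q/2}$ points suffice in dimension $m$.

Consider a block of $m$ eigenvalues of $\Sigma_{k+1:p}$ that carries a fraction $w$ of the trace. An atom supported on this block reaches the shell only after dilation by $w^{-1/2}$. Assumption (M) then limits the total mass of such atoms to about $w^{q/2}$. Two samples coincide on this block with probability about $w^q/m^{q/2}$. Summing over dyadic blocks gives $d_q^{-2}$.

The effect of a coincidence can be read from the self-induced regularization of $\hat\beta$ [5, 14]. On $V_{1:k}$, the estimator is a ridge estimator whose residuals are weighted by the inverse Gram matrix of the tail components $P_{k+1:p}X_i$. If two tail components nearly coincide, the difference of the two observations receives a very large weight.

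- If the components in $V_{1:k}$ also nearly coincide, this difference is essentially pure noise, and fitting it is very costly. This gives Theorem 1.
- If those components are independent, the difference is an informative observation that is hardly regularized. Many such pairs remove the bias. This gives Theorem 3.

## 4 Conclusion

- For thin-shell designs with $k_b^*\lesssim N$, the $\log N$ moments of [14] can be reduced to four and no further, if benign overfitting is to be universal for all covariance matrices.
- Below four moments, universality requires exactly one more condition, $N=o(d_q)$. It involves a Lorentz norm of the spectrum and cannot be read from the two effective ranks.
- Our examples have dependent coordinates. They mark the limits of Theorems 11 and 13 of [14], and say nothing against further improvements for independent coordinates.
- Theorem 1 holds for every covariance matrix, whereas Theorem 3 treats one family. We do not know for which pairs $(\Sigma,\beta^*)$ overfitting is benign for *some* admissible design.

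# Appendix

We set $\gamma_j=0$ beyond the rank of $\Gamma$. Grouping indices into dyadic blocks gives
$$\|\Gamma\|_{2,q}^q\asymp\sum_{l\ge0}\big(2^{l/2}\gamma_{2^l}\big)^q.\tag{2}$$
We also use the Chevet–Gordon inequality [9]: for $q\ge2$, an $M\times m$ standard Gaussian matrix $\mathbb G$ satisfies
$$\mathbb E\sup_{\|v\|_2\le1}\|\mathbb Gv\|_q\le\sqrt m+g_qM^{1/q}.\tag{3}$$

## A Proofs of Theorem 1 and of part 2 of Theorem 4

We work in the eigenbasis of $\Sigma$. Put $\Gamma=\Sigma_{k+1:p}$, $\gamma_j=\sigma_{k+j}$ and $T=\operatorname{Tr}\Gamma$.

### A.1 A discrete design

By Jensen's inequality, (3) holds for a matrix of independent signs with an extra factor $\sqrt{\pi/2}$. Hence there is $K_q\ge1$ such that, for every $m$ and $M=\lceil m^{q/2}\rceil$, some vectors $x_1,\dots,x_M\in\{\pm1\}^m$ satisfy
$$\frac1M\sum_{i\le M}|\langle x_i,v\rangle|^q\le K_q^q\|v\|_2^q\qquad\text{for all }v\in\mathbb R^m.\tag{4}$$

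For each $l\ge0$ with $2^l\le p-k$, define
$$B_l=\{k+j:2^{l-1}<j\le2^l\},\qquad m_l=|B_l|,\qquad w_l=\frac1T\sum_{j\in B_l}\sigma_j\ \ge\ \frac{m_l\gamma_{2^l}}T.$$
Place a family satisfying (4), with $M_l=\lceil m_l^{q/2}\rceil$ members, on the coordinates $B_l$. Let $0<a\le\min(1/2,K_q^{-2})$, to be fixed below, and put $\bar a=a\sum_lw_l^{q/2}\le a$. We define $Z_0$ as a mixture of two parts.

*First part.* For each $l$, with probability $aw_l^{q/2}$, let $Z_0=\pm w_l^{-1/2}x$, where the sign is uniform and $x$ is uniform in the $l$-th family. Each such value satisfies $\|\Gamma^{1/2}Z_0\|_2^2=T$.

Let $S$ be the contribution of this part to $\mathbb EZ_0Z_0^\top$. It is block diagonal, vanishes on $V_{1:k}$, and satisfies $\operatorname{Tr}(\Gamma S)=\bar aT$. By (4), its $l$-th block has norm at most $aw_l^{q/2-1}K_q^2\le1$. Thus $\Lambda=(I-S)/(1-\bar a)$ is positive semi-definite.

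*Second part.* With probability $1-\bar a$, let $Z_0=\Lambda^{1/2}O\varepsilon$. Here $\varepsilon$ is uniform on $\{\pm1\}^p$. The orthogonal matrix $O$ is the identity on $V_{1:k}$ and makes $O^\top\Lambda^{1/2}\Gamma\Lambda^{1/2}O$ diagonal. Then
$$\|\Gamma^{1/2}Z_0\|_2^2=\operatorname{Tr}(\Gamma\Lambda)=T,\qquad\|P_{1:k}Z_0\|_2^2=\frac k{1-\bar a}\le2k.$$

The vector $Z_0$ is symmetric, with covariance $S+(1-\bar a)\Lambda=I$. Haagerup's form of the Khintchine inequality [11] states that $\|\langle\varepsilon,u\rangle\|_{L_q}\le g_q\|u\|_2$ for $q\ge2$. Together with (4), it gives, for every unit vector $v$,
$$\mathbb E|\langle Z_0,v\rangle|^q\le aK_q^q\sum_l\|v_{B_l}\|_2^q+(1-\bar a)^{1-q/2}g_q^q\le aK_q^q+(1-a)^{1-q/2}g_q^q.$$
Fix $a=a(q,L)$ so that the right-hand side is strictly less than $L^q$.

### A.2 Collisions

Let $\rho$ be the probability that two independent copies of $Z_0$ are equal. Since $m_l\ge2^{l-1}$, (2) gives
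$$\rho\ge\sum_l\frac{a^2w_l^q}{2M_l}\gtrsim\sum_l\Big(\frac{2^{l/2}\gamma_{2^l}}T\Big)^q\gtrsim d_q^{-2}.$$
Three copies are all equal with probability at most $\rho^{3/2}$, because the $\ell_3$-norm of the vector of masses is at most its $\ell_2$-norm.

Let $W$ count the equal pairs among $N$ copies, and put $\nu=\mathbb EW=\binom N2\rho$. Disjoint pairs are independent, so
$$\mathbb EW^2\le\nu^2+\nu+N(N-1)(N-2)\rho^{3/2}\le\nu^2+\nu+(2\nu)^{3/2}\le\big(\nu+\sqrt{2\nu}\big)^2.$$
By the Cauchy–Schwarz inequality,
$$\mathbb P(W>0)\ge\big(1+\sqrt{2/\nu}\big)^{-2}\ge\Big(\frac N{N+C_0d_q}\Big)^2.\tag{5}$$

### A.3 End of the proofs

Let $U$ be uniform on $[-\sqrt3,\sqrt3]^p$ and independent of $Z_0$. For $0<s<1$, define
$$Z=\sqrt{1-s^2}\,Z_0+sU,\qquad X=\Sigma^{1/2}Z.$$
The vector $X$ is bounded and symmetric, has a density, and has covariance $\Sigma$. We have $\|U\|_2^2\le3p$, $\|\Gamma^{1/2}U\|_2^2\le3T$ and $\|P_{1:k}U\|_2^2\le3k$. So part 1 of Theorem 1 holds for all small enough $s$. Since $N\le p$, interpolants exist almost surely.

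On the event $\{W>0\}$, there are $i\ne j$ with $Z_i-Z_j=s(U_i-U_j)$, so that $\|Z_i-Z_j\|_2^2\le12ps^2$. Every interpolant satisfies
$$\xi_i-\xi_j=\langle Z_i-Z_j,\Sigma^{1/2}(\tilde\beta-\beta^*)\rangle.$$
Hence $\mathcal E(\tilde\beta)\ge\sigma_\xi^2/(6ps^2)$. Taking $s^2\le1/(6pK)$ and using (5) proves Theorem 1.

For part 2 of Theorem 4, take $k=0$. On the same event, $\lambda_{\min}(A)\le\|X_i-X_j\|_2^2/2\le6s^2T$. This is at most $\delta T$ for small $s$. ∎

## B Proof of part 1 of Theorem 4

### B.1 Proof of Proposition 1

Normalize $T=1$. Let $\Pi_l$ project onto the eigenvectors of $\Gamma$ with index $j<2^l$, so that $\Pi_0=0$.

Suppose $|\langle Y,Y'\rangle|>2t$. Then $\|Y\|_2>t$, so there is a least $l\ge0$ with $\|\Pi_{l+1}Y\|_2>t$. For this $l$ we have $|\langle\Pi_lY,Y'\rangle|\le t$, and hence $|\langle(I-\Pi_l)Y,Y'\rangle|>t$.

Markov's inequality gives the following two bounds. The second also uses the triangle inequality in $L_{q/2}$.
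$$\mathbb P\big(|\langle(I-\Pi_l)Y,Y'\rangle|>t\,\big|\,Y\big)\le(L/t)^q\gamma_{2^l}^{q/2},\qquad\mathbb P\big(\|\Pi_{l+1}Y\|_2>t\big)\le(L/t)^q\Big(\sum_{j<2^{l+1}}\gamma_j\Big)^{q/2}.$$

Put $a_l=2^{l/2}\gamma_{2^l}$ and $a_l'=\sum_{i\le l}2^{-(l-i)/2}a_i$. Then $\sum_{j<2^{l+1}}\gamma_j\le2^{l/2}a_l'$, and Young's convolution inequality gives $\|a'\|_q\le4\|a\|_q$. Summing over $l$ and applying the Cauchy–Schwarz inequality, we get
$$\mathbb P\big(|\langle Y,Y'\rangle|>2t\big)\le(L/t)^{2q}\sum_l(a_la_l')^{q/2}\le2^q(L/t)^{2q}\|a\|_q^q.$$
The result follows from (2). ∎

### B.2 Proof of Proposition 2

In this subsection constants depend only on $q$. By enlarging $C_2$, we may assume that $n$ exceeds any such constant. Put
$$\eta=\frac{q-2}{4q},\qquad\tau=\theta n^{-\eta},\qquad\epsilon=\frac1{250},\qquad a=\min\Big(1,\frac{\epsilon\eta q}3\Big).$$
Note that $(1/2-\eta)q=1+\eta q$. Let $\mathbb Y$ be the matrix with columns $Y_1,\dots,Y_n$.

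The following deterministic lemma is a version of [15, Lemma 11].

**Lemma 1.** *There is $C_a$, depending only on $a$, with the following property. Let $F$ be a matrix with entries bounded in absolute value by $\tau$, and let $m\ge1$ be an integer. Suppose that, whenever $\|z\|_2\le1$ and $|\operatorname{supp}z|\le am$, fewer than $2\epsilon m$ coordinates of $Fz$ exceed $u$ in absolute value. Then, whenever $\|x\|_2\le1$ and $|\operatorname{supp}x|\le2m$, fewer than $m$ coordinates of $Fx$ exceed $C_a(u+\tau/\sqrt m)$ in absolute value.*

**Proof.** Write $x=x'+x''$, where $x'$ keeps the coordinates larger than $(am)^{-1/2}$ in absolute value. The hypothesis applies to $x'$. Put $a'=\epsilon a/2$, and call a row $i$ *large* if
$$a'|(Fx'')_i|\ge2u+\tau(am)^{-1/2}.$$
It suffices to show that fewer than $m/2$ rows are large.

Form $z$ by keeping each coordinate of $x''$ independently with probability $a'$. By Markov's inequality, $\mathbb P(|\operatorname{supp}z|>am)\le\epsilon$.

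Fix a large row $i$, and let $\mu$ and $v$ be the mean and variance of $(Fz)_i$. We have $|\mu|\ge2u$, and $|F_{ij}x_j''|\le|\mu|$ for all $j$. Therefore
$$\mathbb E(Fz)_i^4\le8\mu^4+8(3v^2+\mu^2v)\le24(\mu^2+v)^2.$$
The Paley–Zygmund inequality gives $\mathbb P(|(Fz)_i|>|\mu|/2)\ge\frac9{16\cdot24}>\frac1{50}$.

Suppose that at least $m/2$ rows are large. By averaging, some realization of $z$ has $|\operatorname{supp}z|\le am$ and has at least $\frac m2(\frac1{50}-\epsilon)=2\epsilon m$ coordinates of $Fz$ exceeding $u$ in absolute value. This contradicts the hypothesis. ∎

**Step 1: large entries form small clusters.** Join $i$ and $j$ when $|H_{ij}|>\tau$. Given $Y_j$, this has probability at most $n^{-(1/2-\eta)q}=n^{-1-\eta q}$.

A component with more than $D$ vertices contains distinct vertices $i_0,\dots,i_D$ such that each of $i_1,\dots,i_D$ is joined to an earlier one. By successive conditioning, such a sequence exists with probability at most
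$$n^{D+1}D!\,n^{-(1+\eta q)D}=D!\,n^{1-\eta qD}.$$
Fix $D=D(q)$ with $\eta qD\ge q+1$. With probability at least $1-Cn^{-q}$, every component has at most $D$ vertices.

**Step 2: sparse vectors.** Put $\omega=\min(1,\sqrt\epsilon/(16C_a))$. Let $m_0\le m\le n$, where the integer $m_0\ge1/a$ is chosen below. For each $J\subset[n]$ with $|J|\le am$, fix an $\omega\sqrt{m/n}$-net of the unit ball of $\mathbb R^J$. By the volumetric bound, the nets can be chosen so that the number of pairs $(J,z_0)$, with $z_0$ in the net of $J$, is at most
$$\Big(\frac{en}{am}\cdot\frac3\omega\sqrt{\frac nm}\Big)^{am}\le C^m\Big(\frac nm\Big)^{\epsilon\eta qm/2}.$$

For a constant $K$, put $t_m=K\theta n^{-1/2}(n/m)^{1/2-\eta}$. Fix a pair $(J,z_0)$ and condition on $(Y_j)_{j\in J}$. The events
$$|\langle Y_i,\mathbb Yz_0\rangle|>t_m\|\mathbb Yz_0\|_2,\qquad i\notin J,$$
are then independent, and each has probability at most $K^{-q}(m/n)^{1+\eta q}$. For large $K$, at least $\epsilon m$ of them occur with probability at most
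$$\big(e\epsilon^{-1}K^{-q}(m/n)^{\eta q}\big)^{\epsilon m}.$$
Choose $K=K(q)$ so that the union bound over $(J,z_0)$ is at most $(m/(en))^{\epsilon\eta qm/2}$.

This quantity decreases in $m\le n$. Its sum over $m_0\le m\le n$ is therefore at most $Cn^{-q}$, once $m_0=m_0(q)$ is large enough. From now on, assume that none of these exceptional events occurs and that the conclusion of Step 1 holds.

**Step 3: blocks with small entries.** Let $I\subset[n]$ be a union of components, and put $F=H_{I\times I^c}$. All entries of $F$ are at most $\tau$ in absolute value.

Let $z\in\mathbb R^{I^c}$ satisfy $\|z\|_2\le1$ and $|\operatorname{supp}z|\le am$. Approximate it by a point $z_0$ of the net of its support. By Step 2, fewer than $\epsilon m$ coordinates of $Fz_0$ exceed $t_m\|\mathbb Y\|_{op}$ in absolute value. Also $\|F(z-z_0)\|_2\le\omega\sqrt{m/n}\,\|F\|_{op}$. Hence $F$ satisfies the hypothesis of Lemma 1 with
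$$u=u_m:=t_m\|\mathbb Y\|_{op}+\frac{\omega\|F\|_{op}}{\sqrt{\epsilon n}}.$$
The same holds for $F^\top$.

Let $f(m,m')$ be the largest operator norm of a submatrix of $F$ with at most $m$ rows and $m'$ columns. For a $2m$-sparse unit vector $x$, split the $2m$ largest coordinates of $Fx$ into the first $m$ and the next $m$. Lemma 1 gives
$$f(2m,2m)\le f(m,2m)+C_a(\sqrt m\,u_m+\tau).$$
The same argument for $F^\top$ gives $f(m,2m)\le f(m,m)+C_a(\sqrt m\,u_m+\tau)$.

Iterate over the values $m=2^lm_0\le n$, starting from $f(m_0,m_0)\le m_0\tau$. This yields
$$\|F\|_{op}\le m_0\tau+2C_a\sum_m\Big(\tau+K\theta\|\mathbb Y\|_{op}\Big(\frac mn\Big)^\eta+\frac\omega{\sqrt\epsilon}\sqrt{\frac mn}\,\|F\|_{op}\Big).$$
Since $\sum_m\sqrt{m/n}\le4$, the last terms contribute at most $\|F\|_{op}/2$. Moreover $\tau\log n\le C\theta$ and $\sum_m(m/n)^\eta\le C$. Thus
$$\|F\|_{op}\le C\theta(1+\|\mathbb Y\|_{op}).\tag{6}$$

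**Step 4: conclusion.** Write $H=H'+H''$, where $H'$ keeps the entries inside components and $H''$ those between components. Put each component into $I$ independently with probability $1/2$, and let $P_I$ be the coordinate projection. Then
$$H''=2\,\mathbb E_I\big[P_IHP_{I^c}+P_{I^c}HP_I\big].$$
By (6), $\|H''\|_{op}\le C\theta(1+\|\mathbb Y\|_{op})$.

On the other hand, $\|\mathbb Y\|_{op}^2\le D+\|H''\|_{op}$. Since $\theta\le1$, these two inequalities give $\|\mathbb Y\|_{op}\le C$ and $\|H''\|_{op}\le C\theta$. Finally, $\|H'_{S\times S}\|_{op}\le D\max_{i,j\in S}|H_{ij}|$ for every $S$. ∎

### B.3 End of the proof

Put $Y=X\mathbf 1\{\|X\|_2^2\le2T\}/\sqrt{2T}$ and
$$\theta=\frac\delta{4C_2},\qquad\kappa_{DM}=\frac{\theta^2}{L^2},\qquad n=\lfloor\kappa_{DM}\,r(\Gamma)\rfloor\ge N.$$
Extend the sample to $n$ independent copies. Since $\|\langle Y,v\rangle\|_{L_q}\le L\|v\|_2/\sqrt{r(\Gamma)}\le\theta\|v\|_2/\sqrt n$, Proposition 2 applies. By (1), its exceptional probability satisfies
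$$C_2n^{-q}\lesssim r(\Gamma)^{-q}\le d_q(\Gamma)^{-2}.$$
By Proposition 1 and a union bound, $\max_{i,j\le N}|H_{ij}|\le\theta$ except with probability $CN^2d_q(\Gamma)^{-2}$.

Outside these two events, $\|H_{[N]\times[N]}\|_{op}\le2C_2\theta=\delta/2$. Suppose also that the first $N$ vectors lie in the shell. Then $A/T-I_N$ is the sum of $2H_{[N]\times[N]}$ and a diagonal matrix of norm at most $\delta$. Its norm is therefore at most $2\delta$. ∎

## C Proofs of Theorem 2 and Corollary 1

In this section the subscripts $1$ and $2$ on matrices stand for $1\!:\!k$ and $k+1\!:\!p$. Thus $\mathbb X_1=\mathbb XP_{1:k}$ and $\mathbb X_2=\mathbb XP_{k+1:p}$. Put
$$T=\operatorname{Tr}\Sigma_2,\qquad Q=\operatorname{Tr}(\Sigma_2^2),\qquad\mu=\frac T{bN}.$$
The definition of $k=k_b^*$ gives $\sigma_{k+1}\le\mu$, and $\sigma_k>\mu$ if $k\ge1$. If $k=0$, all statements about $V_{1:k}$ are void. Define
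$$u=\mu(\Sigma+\mu I)^{-1}\beta^*,\qquad v=\beta^*-u=\Sigma u/\mu,\qquad B=\|\Sigma^{1/2}u\|_2.$$
Comparing coordinates in the eigenbasis shows that
$$(r^*)^2\asymp B^2+\sigma_\xi^2\Big(\frac kN+\frac{NQ}{T^2}\Big).\tag{7}$$
The upper bounds below are variants of those in [16, 14]. The lower bounds hold on the same event and use no invariance of the design.

### C.1 The stochastic event

Consider the following three properties, where $c_0=c_0(q,L)>0$.

- (E1) $\frac T2I_N\preceq\mathbb X_2\mathbb X_2^\top\preceq\frac{3T}2I_N$.
- (E2) $\|\mathbb Xw\|_2^2\ge c_0N\|\Sigma^{1/2}w\|_2^2$ for all $w\in V_{1:k}$.
- (E3) $\|\mathbb Xu\|_2^2\le2NB^2$, $\ \|\mathbb X\Sigma_1^{-1/2}\|_{HS}^2\le2Nk$, and $\ NQ/2\le\|\mathbb X\Sigma_2^{1/2}\|_{HS}^2\le2NQ$.

If $b\ge1/\kappa_{DM}(q,L,1/4)$, Theorem 4 shows that (E1) fails with probability at most $\pi_{sh}+C(N/d_q)^2$.

Property (E2) follows from the small-ball method [13]. By the Paley–Zygmund inequality, each set
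$$\{x:|\langle x,w\rangle|\ge\|\Sigma^{1/2}w\|_2/2\},\qquad w\in V_{1:k},$$
has probability at least some $c_1(q,L)>0$. These sets form a class of VC dimension $O(k)$. By the VC and bounded differences inequalities, their empirical frequencies are all within $C\sqrt{k/N}+c_1/4$ of their probabilities, except with probability $e^{-cN}$. This gives (E2) when $\kappa$ is small enough.

Each quantity in (E3) has the form $\sum_i\|MX_i\|_2^2$ for a fixed matrix $M$. By (M) and the triangle inequality, the $L_{q/2}$-norm of $\|MX\|_2^2$ is at most $L^2$ times its mean. The von Bahr–Esseen inequality [18] states that $\mathbb E|\sum_iU_i|^s\le2\sum_i\mathbb E|U_i|^s$ for independent centered variables and $1\le s\le2$. With $s=\min(q,4)/2$, it shows that (E3) fails with probability at most $CN^{1-s}$.

Thus (E1)–(E3) hold with the probability stated in Theorem 2, with a constant $C_1$ that does not depend on $b$. We take $b_0=\max(16,1/\kappa_{DM},\sqrt{2C_1})$ and work on this event.

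The matrix $G=\mathbb X\mathbb X^\top$ satisfies $G\succeq(T/2)I_N$. So $\mathbb X^+=\mathbb X^\top G^{-1}$ and $\|\mathbb X^+\|_{op}^2\le2/T$. By (E1) and (E2), every $w\in\mathbb R^p$ satisfies
$$\|\Sigma^{1/2}w\|_2^2\le\frac{\|\mathbb Xw-\mathbb X_2w\|_2^2}{c_0N}+\mu\|w\|_2^2\lesssim\frac{\|\mathbb Xw\|_2^2}N+\mu\|w\|_2^2.\tag{8}$$
With $\alpha=G^{-1}\mathbb X\beta^*$ and $h=\beta^*-\mathbb X^\top\alpha$, the risk is
$$\mathcal E(\hat\beta)=\|\Sigma^{1/2}h\|_2^2+\sigma_\xi^2\|\Sigma^{1/2}\mathbb X^+\|_{HS}^2.\tag{9}$$

### C.2 The bias

Put $e=h-u=v-\mathbb X^\top\alpha$ and $x=\sqrt\mu\|e\|_2$. Since $\mathbb Xh=0$, we have $\mathbb Xe=-\mathbb Xu$. Hence
$$x^2=\mu\langle e,v-\mathbb X^\top\alpha\rangle=\langle e,\Sigma u\rangle+\mu\langle\mathbb Xu,\alpha\rangle.\tag{10}$$
By (E1) and the inequality $\sigma_{k+1}\le\mu$,
$$\sqrt{T/2}\,\|\alpha\|_2\le\|\mathbb X_2^\top\alpha\|_2\le\|e\|_2+\|P_{k+1:p}v\|_2\le\frac{x+B}{\sqrt\mu}.$$
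Together with (E3) and $b\ge16$, this gives
$$\mu|\langle\mathbb Xu,\alpha\rangle|\le\frac2{\sqrt b}B(x+B)\le\frac12B(x+B).\tag{11}$$

For the upper bound, (8) gives $\|\Sigma^{1/2}e\|_2\lesssim B+x$. Then (10) and (11) give $x^2\lesssim B(x+B)$, so $x\lesssim B$. Therefore $\|\Sigma^{1/2}h\|_2\le B+\|\Sigma^{1/2}e\|_2\lesssim B$.

For the lower bound, (10) and (11) give
$$B\|\Sigma^{1/2}h\|_2\ge\langle h,\Sigma u\rangle=B^2+\langle e,\Sigma u\rangle\ge B^2+x^2-\tfrac12B(x+B)\ge\tfrac14B^2.$$
Thus $\|\Sigma^{1/2}h\|_2\asymp B$.

### C.3 The variance

Write $\|\Sigma^{1/2}\mathbb X^+\|_{HS}^2=\mathcal V_1+\mathcal V_2$, where $\mathcal V_i=\|\Sigma_i^{1/2}\mathbb X^+\|_{HS}^2$.

Applying (8) to vectors $w=\mathbb X^+z$ gives $\|\Sigma^{1/2}\mathbb X^+\|_{op}^2\lesssim1/N$. Since $\Sigma_1$ has rank $k$, we get $\mathcal V_1\lesssim k/N$. By (E3), $\mathcal V_2\le\|G^{-1}\|_{op}^2\cdot2NQ\le8NQ/T^2$.

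For the lower bounds, (E2) shows that $\mathbb X_1\mathbb X_1^\top$ has $k$ eigenvalues that are at least $c_0N\mu=c_0T/b$. By (E1), $G\preceq\mathbb X_1\mathbb X_1^\top+\frac{3T}2I_N$. Hence
$$k\lesssim\operatorname{Tr}\big(G^{-1}\mathbb X_1\mathbb X_1^\top\big)=\operatorname{Tr}\big(\Sigma_1^{1/2}\mathbb X^+\,\mathbb X\Sigma_1^{-1/2}\big)\le\sqrt{2Nk\,\mathcal V_1},$$
so $\mathcal V_1\gtrsim k/N$.

At most $k$ eigenvalues of $G$ exceed $3T/2$. Computing $\mathcal V_2$ in an eigenbasis of $G$ and discarding those eigenvalues, we get
$$\mathcal V_2\ge\frac4{9T^2}\Big(\|\mathbb X\Sigma_2^{1/2}\|_{HS}^2-k\|\mathbb X\Sigma_2^{1/2}\|_{op}^2\Big)\ge\frac{2NQ}{9T^2}-\frac{2k}{3bN}.$$
The two lower bounds together give $\mathcal V_1+\mathcal V_2\gtrsim k/N+NQ/T^2$. Theorem 2 now follows from (7) and (9). ∎

### C.4 Proof of Corollary 1

We begin with part 2. If $N=o(d_q)$, Theorem 2 gives $\mathcal E(\hat\beta)\asymp(r^*)^2$ with probability tending to one, which proves the claim.

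If $q\ge4$, then (1) gives $d_q\ge R(\Sigma_2)\ge bN$. By the choice of $b_0$, the event in Theorem 2 has probability at least $1/2-o(1)$. So benign overfitting forces $r^*\to0$. Conversely, $r^*\to0$ implies $N/R(\Sigma_2)\to0$, hence $N=o(d_q)$, and the previous case applies.

Sufficiency in part 1 follows from part 2. For necessity, apply Theorem 1 with $\delta=1/4$ and $K=1$, which is possible because $p\ge r(\Sigma_2)\ge N$. It yields an admissible sequence for which overfitting can be benign only if $N=o(d_q)$. Part 2, applied to that sequence, then gives $r^*\to0$. ∎

## D Proof of Theorem 3

Put $\epsilon=N/p\to0$. We have $r(\Sigma)=N+1<bN$ and $r(\epsilon I_p)=p$. So $k_b^*=1$ for large $N$. The tail has trace $N$, which gives $r^*=1$. Also $d_q\asymp p^{q/4}$.

Part 1 therefore follows from Corollary 1. So does the statement on the Gaussian design, which is admissible for the exponent $4$. It remains to prove part 2.

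### D.1 The design

Choose integers $M$ with $p^{q/2}\ll M\ll N^2$, and put
$$\nu=\frac{N^2}M,\qquad s^2=\frac{\nu\sqrt\epsilon}N.$$
Then $\nu\to\infty$, $\nu=o(N)$ and $s\to0$.

Draw independent standard Gaussian vectors $a_1,\dots,a_M\in\mathbb R^p$, and put
$$S=\frac{1-s^2}M\sum_ja_ja_j^\top+s^2I_p.$$
With probability tending to one,
$$\|S-I_p\|_{op}=o(1),\qquad\sup_{\|v\|_2\le1}\Big(\frac1M\sum_j|\langle a_j,v\rangle|^q\Big)^{1/q}\le g_q+o(1).\tag{12}$$
The first estimate is the usual bound on the singular values of a Gaussian matrix [17, Corollary 5.35]. The second follows from (3) and Gaussian concentration.

Given $(a_j)$, define
$$X=\Big(\zeta,\ \sqrt\epsilon\,\zeta'S^{-1/2}\big(\sqrt{1-s^2}\,a_J+sg\big)\Big).$$
Here $\zeta,\zeta'$ are uniform signs, $J$ is uniform on $[M]$, and $g$ is standard Gaussian in $\mathbb R^p$. All four are independent. This vector is symmetric and has covariance exactly $\Sigma$. Under (12), the triangle inequality shows that it satisfies (M) with constant $\sqrt{1+g_q^2}+o(1)$. This is less than $2$ for large $N$, since $g_q^2\le\sqrt3$.

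We now bound the risk with probability tending to one over $(a_j)$ and the sample jointly.

### D.2 The Gram matrix

Let $A$ be the Gram matrix of the last $p$ coordinates of the sample. Condition on $(J_i,\zeta_i')_{i\le N}$. The $N\times p$ matrix with rows $\zeta_i'(\sqrt{1-s^2}\,a_{J_i}+sg_i)$ then has independent $\mathcal N(0,K)$ columns, where
$$K_{ij}=(1-s^2)\zeta_i'\zeta_j'\mathbf 1\{J_i=J_j\}+s^2\mathbf 1\{i=j\}.$$
It can thus be written as $K^{1/2}\mathbb G$ with $\mathbb G$ standard Gaussian. Since $N=o(p)$ and (12) holds, with probability tending to one,
$$\tfrac34NK\preceq A\preceq\tfrac54NK.\tag{13}$$
As $K_{ii}=1$, (13) implies that the sample lies in the shell.

Let $n$ be $N$ minus the number of distinct values among $J_1,\dots,J_N$. The matrix $K$ has the eigenvalue $s^2$ with multiplicity $n$. All its other eigenvalues are at least $1$.

Let $W_2$ and $W_3$ count the equal pairs and the equal triples among the $J_i$. Then $W_2-W_3\le n\le W_2$. Moreover,
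$$\mathbb EW_2\sim\nu/2,\qquad\operatorname{Var}W_2\le\mathbb EW_2,\qquad\mathbb EW_3\le N^3/M^2=o(\nu).$$
So $n/\nu\to1/2$ in probability.

The first column $z=(\zeta_i)_{i\le N}$ of $\mathbb X$ is independent of $K$. Given $K$, the squared norm of its projection on the eigenspace of $s^2$ has mean $n$ and variance at most $2n$. Put $h=z^\top A^{-1}z$. By (13), with probability tending to one,
$$h\gtrsim\frac\nu{Ns^2}=\frac1{\sqrt\epsilon},\qquad\|A^{-1}\|_{op}\lesssim\frac1{Ns^2}\lesssim\frac h\nu,\qquad\operatorname{Tr}(A^{-1})\lesssim1+\frac\nu{Ns^2}\lesssim\frac1{\sqrt\epsilon}.\tag{14}$$

### D.3 The risk

The first coordinate $\hat\beta_1$ of $\hat\beta$ minimizes $t^2+(y-tz)^\top A^{-1}(y-tz)$ over $t\in\mathbb R$, and the minimum equals $\|\hat\beta\|_2^2$. Since $y=z+\xi$,
$$\hat\beta_1-1=\frac{z^\top A^{-1}\xi-1}{1+h}.$$
Comparing with $t=1$ gives $\|\hat\beta\|_2^2\le1+\xi^\top A^{-1}\xi$.

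The squared error is at most $(\hat\beta_1-1)^2+\epsilon\|\hat\beta\|_2^2$. Averaging over the noise and using (14), we obtain
$$\mathcal E(\hat\beta)\le\frac{1+h\|A^{-1}\|_{op}}{h^2}+\epsilon\big(1+\operatorname{Tr}(A^{-1})\big)\lesssim\frac1\nu+\sqrt\epsilon\longrightarrow0.$$

By Fubini's theorem, we can fix, for each large $N$, vectors $(a_j)$ that satisfy (12) and for which (13) and (14) hold with probability tending to one over the sample. The resulting sequence of designs is admissible, and overfitting is benign for it. ∎
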